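# On the Convergence of Random Search with a Learning Memory

Claude

*Autonomous unpublished manuscript*

A short proof is given of Devroye's convergence theorem for random search with a learning memory. The theorem assumes that the noise is absent, is generalized gaussian, or has a uniformly bounded moment of order $t\ge2$. It also assumes that exploration and remeasurement are frequent enough in a sliding window, and that the sample sizes grow fast enough. Convergence in probability and convergence with probability one are both obtained under the original conditions, with one misprinted limit corrected; an example shows that the correction is needed. The only results quoted in the proof are Jensen's inequality and the first Borel–Cantelli lemma.

## I. Introduction

Let $Q$ be a function on $B\subset\mathbb R^m$ that is to be minimized from noisy measurements. A random search holds a basepoint and replaces it when a trial point looks better. Matyas [2] studied this method for exact measurements, and Gurin [3] dealt with noise by measuring both points afresh at each comparison. In the procedure of Devroye [1], old measurements may be stored and pooled with new ones. The main result of [1], its Theorem 1, gives conditions for convergence however the memory is managed.

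We know of no other proof of that theorem. Devroye and Krzyżak [4] treat other search schemes under noise. Recently, Zhou and Jiang [5] and Zhou and Spall [6] proved almost sure convergence of a blind search that pools the measurements at the basepoint. They assume subgaussian noise and use a positive acceptance threshold, which makes the true loss eventually monotone. The procedure of [1] has no threshold, and it allows heavy tails and adaptively chosen trial points.

The proof in [1] uses Lévy's symmetrization inequalities, an estimate for medians, a dyadic decomposition, the Fuk–Nagaev inequality [7], a separate Bernstein-type bound, and Bennett's inequality. We replace all of these by three short steps.

(i) In one iteration, the larger of the true and the estimated value of the basepoint rises by at most the current estimation error.

(ii) One bound, evaluated at the smallest sample size, controls the errors at all larger sample sizes, for light and heavy tails alike.

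(iii) The probability of missing the good points is bounded by a product.

The sliding window and the union bound over the times at which stored averages begin are taken from [1]. The maximal inequality for averages and the optional skipping argument are due to Doob [8], and both are reproved here in a few lines. Manole and Ramdas [9] use the former systematically for bounds that are uniform in the sample size. Truncating before exponentiating is the method of Fuk and Nagaev [7,10]. Rio [11] splits a variable into a truncated part and an excess, as we do, and Janssen and Zwart [12] use an exponent of logarithmic size for truncated walks over an infinite horizon. Our contribution is step (i) and the reduction of the theorem to these elementary devices. The argument also closes a gap in [1], described in Section IV.

## II. Problem Formulation

Let $B\subset\mathbb R^m$ be closed. A *random environment* is a family of distribution functions $F_w$, depending measurably on $w\in B$, with finite means $Q(w)$. Conditionally on everything that precedes it, including the point $w$ at which it is made, an observation has distribution function $F_w$.

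Let $X$ denote the error of an observation at $w$, that is, the observation minus $Q(w)$. Three kinds of environment are considered. The finite constants $L$ and $\sigma$ do not depend on $w$.

(i) *Deterministic:* $X=0$ with probability one (wp1) for all $w$.

(ii) *Type $\mathcal E_t$:* $E_w|X|^t\le L$ for all $w$.

(iii) *Generalized gaussian:* for all $w$ and all $\theta$ with $|\theta|L<1$,
$$E_we^{\theta X}\le\exp\frac{\sigma^2\theta^2}{2(1-|\theta|L)} .$$

Let $W$ have a distribution $G$ on $B$, and put $q_{\min}=\operatorname{ess\,inf}Q(W)$, which may be $-\infty$. Thus $P\{Q(W)\le q\}>0$ for every $q>q_{\min}$.

## III. The Optimization Procedure

The procedure works with triples $(w,y,N)$, where $y$ is an average of $N$ observations made at $w$. After iteration $n$ it holds a *base triple* $(W_n,Y_n,N_n)$ and a *memory* of further triples. No two of these triples have the same point.

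Fix positive integers $\lambda_n$ and numbers $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$. At iteration $0$, draw $W_0=W_0^*$ from $G$, and let $Y_0=\bar Y_0^*$ be the average of $N_0=\lambda_0$ observations made there. The memory starts empty, and by convention $\alpha_0=\beta_0=0$. Iteration $n\ge1$ has four stages.

1. *Trial.* Independently of the past, draw $Z_n$ equal to $1$, $0$ or $-1$ with probabilities $\alpha_n$, $\beta_n$ and $1-\alpha_n-\beta_n$. If $Z_n=1$, the trial point $W_n^*$ is an independent draw from $G$. If $Z_n=0$, it is $W_{n-1}$. If $Z_n=-1$, it is chosen freely in $B$.

2. *Measurement.* Make $\lambda_n$ observations at $W_n^*$. If a triple at this point is already held, its observations may be pooled with the new ones. The result is the *trial triple*, whose average is denoted by $\bar Y_n^*$.

3. *Decision.* The trial triple is *accepted* as the new base triple if $W_n^*=W_{n-1}$ or $\bar Y_n^*<Y_{n-1}$. Otherwise the base triple is unchanged.

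4. *Storage.* The old triple at $W_n^*$, if there was one, is discarded. If $W_n^*\ne W_{n-1}$, the loser of the comparison may be put in memory. Any triple in memory may be dropped.

The free choices may be randomized and may depend measurably on the whole past. The procedure of [1] is the case in which the pooling rule is fixed in advance.

## IV. Theorem of Convergence

Given integers $0\le b_n\le n$, define
$$I_n=\{b_n,\dots,n\},\qquad c_n=n-b_n+1,\qquad \ell_n=\min_{i\in I_n}\lambda_i .$$
For an environment of type $\mathcal E_t$, put $r_n=nc_n^t/\ell_n^{\,t-1}$.

**Theorem 1** (Devroye [1]). *Let the environment be deterministic, generalized gaussian, or of type $\mathcal E_t$ with $t\ge2$. In the last two cases assume that*
$$\frac{\ell_n}{c_n^2\log n}\to\infty. \tag{1}$$

*(a) Suppose that*
$$\sum_{i\in I_n}\alpha_i\to\infty,\qquad \sum_{i\in I_n}\beta_i\to\infty, \tag{2}$$
*and, in the case $\mathcal E_t$, that $r_n\to0$. Then $\max(Q(W_n),q_{\min})\to q_{\min}$ in probability.*

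*(b) Suppose that*
$$\frac1{\log n}\sum_{i\in I_n}\alpha_i\to\infty,\qquad \frac1{\log n}\sum_{i\in I_n}\beta_i\to\infty, \tag{3}$$
*and, in the case $\mathcal E_t$, that $\sum_n r_n<\infty$. Then the convergence holds wp1.*

The proof is in the Appendix. It does not need the assumption of [1] that $b_n$ is nondecreasing.

**Remark.** Inclusion (25) of [1] asserts that $W_n$ is good whenever the window contains a remeasurement and a good trial point, and all trial estimates in it are accurate. This overlooks the order of events. Suppose that the basepoint enters the window with true value $1$ and estimate $-1$, and that all trial estimates in the window are exact. Let a minimizer, of value $0$, be tried first, and let the basepoint be remeasured at every later iteration. The minimizer is rejected, and $Q(W_n)=1$. We avoid the difficulty by first showing that the error of the base estimate tends to zero.

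In our copy of [1], condition (17) reads $r_n\to\infty$. The bound (28) and the sufficient condition (22) of that paper show that $r_n\to0$ is meant. The literal reading is false.

**Theorem 2.** *For every $t\ge2$ there are an environment of type $\mathcal E_t$, a procedure that always pools, and a nondecreasing sequence $b_n$ such that (1) and (2) hold and $r_n\to\infty$, but the conclusion of Theorem 1(a) fails.*

The example is at the end of the Appendix. It plays no part in the proof of Theorem 1.

## V. Conclusion

The proof uses little about the procedure. A rejected trial looks no better than the basepoint, and an accepted trial cannot raise both the true and the estimated value. Each stored average contains all observations made at its point since some iteration. These facts survive every choice left to the designer, which explains why the size and management of the memory do not appear in the conditions of Theorem 1.

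## VI. Appendix

Denote the errors of the trial and base estimates, and the total trial error in the window, by
$$e_i=\bar Y_i^*-Q(W_i^*),\qquad d_i=Y_i-Q(W_i),\qquad \Delta_n=\sum_{i\in I_n}|e_i| .$$
Note that
$$d_i=e_i\ \text{ after an acceptance},\qquad d_i=d_{i-1}\ \text{ after a rejection}. \tag{4}$$

**Lemma 1.** *For all $g\le n$,*
$$Q(W_n)\le Q(W_g^*)+|d_g|+\sum_{i=g}^n|e_i| .$$

*Proof.* Put $V_i=\max(Y_i,Q(W_i))$. A rejection gives $V_i=V_{i-1}$. After an acceptance, $Y_i$ and $Q(W_i)$ differ by $|e_i|$. One of them is at most $V_{i-1}$, because $W_i=W_{i-1}$ or $Y_i<Y_{i-1}$. Hence $V_i\le V_{i-1}+|e_i|$ in all cases.

Whatever the decision at iteration $g$, we have $Y_g\le\bar Y_g^*$. So $V_g\le Y_g+|d_g|\le Q(W_g^*)+|e_g|+|d_g|$. Since $Q(W_n)\le V_n$, the lemma follows. ∎

**Lemma 2** (Doob). *Let $A_k$ be the average of the first $k$ terms of an iid integrable sequence, and let $\varphi\ge0$ be convex on $\mathbb R$. Then, for every integer $\ell\ge1$,*
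$$P\{\varphi(A_k)>1\text{ for some }k\ge\ell\}\le E\varphi(A_\ell).$$

*Proof.* By symmetry, $E\{A_\ell\mid A_k,A_{k+1},\dots\}=A_k$ for $k\ge\ell$. Let $\Gamma_k$ be the event that $k$ is the last index in $[\ell,K]$ with $\varphi(A_k)>1$. This event is determined by $A_k,\dots,A_K$, so Jensen's inequality gives
$$P(\Gamma_k)\le E\{\varphi(A_k)1_{\Gamma_k}\}\le E\{\varphi(A_\ell)1_{\Gamma_k}\}.$$
Sum over these disjoint events and let $K\to\infty$. ∎

**Lemma 3.** *$\Delta_n\to0$ in probability under the conditions of Theorem 1(a), and wp1 under those of Theorem 1(b).*

*Proof.* In a deterministic environment $\Delta_n=0$ wp1. Otherwise fix $\epsilon>0$, and for $n\ge2$ put
$$\ell=\ell_n,\qquad \delta=\frac{\epsilon}{c_n},\qquad \theta=\frac{4\log n}{\ell\delta}.$$
By (1), $\theta\to0$ and $\ell\theta^2=o(\log n)$.

*A fixed point.* Let $X,X_1,X_2,\dots$ be iid errors at a point $w$, and let $A_k=(X_1+\dots+X_k)/k$. For $0<y\le\infty$, write $X_j=\min(X_j,y)+(X_j-y)^+$. If $A_k>2\delta$, the average of one of the two parts exceeds $\delta$. Apply Lemma 2 to the first part with $\varphi(u)=e^{\theta\ell(u-\delta)}$, and to the second with $\varphi(u)=|u|/\delta$:
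$$P\{A_k>2\delta\text{ for some }k\ge\ell\}\le n^{-4}\big(Ee^{\theta\min(X,y)}\big)^{\ell}+\frac{E(X-y)^+}{\delta}. \tag{5}$$

In the generalized gaussian case take $y=\infty$. The last term vanishes, and once $\theta L\le1/2$ we have $\ell\log Ee^{\theta X}\le\sigma^2\ell\theta^2=o(\log n)$.

In the case $\mathcal E_t$ take $y=\ell\delta/8$, so that $e^{\theta y}=\sqrt n$. The last term of (5) is at most $L/(\delta y^{t-1})=Cr_n/n$, where $C=8^{t-1}L/\epsilon^t$. For every real $u$,
$$e^{\min(u,\theta y)}\le1+u+u^2+\sqrt n\,|u|^t .$$
Indeed, $e^u\le1+u+u^2$ for $u\le1$, and for $u>1$ the left side is at most $\sqrt n$. Put $u=\theta X$, and use $EX=0$, $EX^2\le L^{2/t}$ and $\log(1+x)\le x$. This gives
$$\ell\log Ee^{\theta\min(X,y)}\le L^{2/t}\ell\theta^2+L\sqrt n\,\ell\theta^t
=L^{2/t}\ell\theta^2+L\Big(\frac{4\log n}{\epsilon}\Big)^t\frac{r_n}{\sqrt n}=o(\log n).$$

In both cases, therefore, the $\ell$-th power in (5) is at most $n$ for $n\ge n_0$, where $n_0$ does not depend on $w$. The same argument applies to $-X$. So for $n\ge n_0$,
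$$P\{|A_k|>2\delta\text{ for some }k\ge\ell\}\le 2n^{-3}+2Cr_n/n. \tag{6}$$
Here and below, the term in $r_n$ is absent in the generalized gaussian case.

*The points of the search.* For $0\le s\le n$, let *stream $s$* be the sequence of errors of the observations made at $W_s^*$ during iterations $s,\dots,n$. Make it infinite by stopping the search after iteration $n$ and taking further observations at $W_s^*$.

Given $W_s^*=w$, this stream is an iid sequence of errors at $w$. To see this, number all observations chronologically. The event that observation $j$ supplies the $k$-th term of the stream is determined before observation $j$ is made. On that event, $W_s^*$ and the first $k-1$ terms are also determined by then, and observation $j$ has conditional distribution function $F_{W_s^*}$. Summing over $j$ shows that the $k$-th term has the required law given $W_s^*$ and the earlier terms. Hence (6) holds for each stream.

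Every triple formed at iteration $i$, or held after it, averages all observations made at its point during iterations $s,\dots,i$, for some $s$ at which that point was tried. This follows by induction on $i$. The trial triple either starts anew, with $s=i$, or extends the old triple at $W_i^*$. That old triple is discarded, and no other point is observed.

Consequently each $e_i$ with $i\in I_n$ is the average of the first $k$ terms of one of the $n+1$ streams, for some $k\ge\lambda_i\ge\ell$. If $\Delta_n>2\epsilon$, then one of these $|e_i|$ exceeds $2\delta$. By (6),
$$P\{\Delta_n>2\epsilon\}\le(n+1)(2n^{-3}+2Cr_n/n)\le4n^{-2}+4Cr_n\qquad(n\ge n_0).$$
This tends to zero in case (a). In case (b) it is summable, and the Borel–Cantelli lemma applies. ∎

**Proof of Theorem 1.** Limits of random variables are taken in probability for (a) and wp1 for (b). Call a sequence of events *negligible* if its probabilities tend to zero in case (a), or are summable in case (b). Such events do not affect the respective limits.

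The probability that no $i\in I_n$ has $Z_i=0$ is
$$\prod_{i\in I_n}(1-\beta_i)\le\exp\Big(-\sum_{i\in I_n}\beta_i\Big),$$
so these events are negligible by (2) or (3). Outside them, some trial in $I_n$ is accepted, and (4) gives $|d_n|\le\Delta_n$. By Lemma 3, $d_n\to0$.

Put $a_n=\sum_{i\in I_n}\alpha_i$ and $h_n=b_n+\lfloor a_n/2\rfloor$. Since each $\alpha_i\le1$, we have $h_n\in I_n$ and $\sum_{i=h_n}^n\alpha_i\ge a_n/2$. The $h_n$ are nonrandom and tend to infinity, so $d_{h_n}\to0$.

Fix a real $q>q_{\min}$, and let $p=P\{Q(W)\le q\}>0$. The probability that no $g\in[h_n,n]$ has both $Z_g=1$ and $Q(W_g^*)\le q$ is
$$\prod_{i=h_n}^n(1-p\alpha_i)\le e^{-pa_n/2},$$
so these events are also negligible. When such a $g$ exists, (4) gives $|d_g|\le|d_{h_n}|+\Delta_n$, and Lemma 1 yields
$$Q(W_n)\le q+|d_{h_n}|+2\Delta_n .$$
Thus $(Q(W_n)-q)^+\to0$. Letting $q$ decrease to $q_{\min}$ along a sequence proves both parts. ∎

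**Proof of Theorem 2.** Let $B=\{0,1,2,\dots\}$, and let $G$ be concentrated at $0$. Observations at $0$ equal $0$. Elsewhere they are distributed as $1+X$, where $X$ is symmetric and $P\{|X|>x\}=x^{-t-1}$ for $x\ge1$. This environment is of type $\mathcal E_t$, and $q_{\min}=0$.

For $n\ge1$ take $\alpha_n=\beta_n=1/3$ and $b_n=n-\lfloor\log_2n\rfloor$. Take $\lambda_0=\lambda_1=1$, and $\lambda_n=k^4$ for $2^{k-1}<n\le2^k$, $k\ge1$. Then (1) and (2) hold, and $r_n\to\infty$.

Always pool, store every loser, and drop nothing. When $Z_n=-1$ and $n$ is not a power of $2$, try the new point $n$. When $Z_n=-1$ and $n=2^k$, try a visited point of $J_k=(2^{k-1},2^k)$ with the lowest current estimate, or $0$ if there is none.

Call an iteration $i\in J_k$ *deceptive* if $Z_i=-1$ and $\bar Y_i^*\le-2$. Given $Z_i=-1$, it suffices that the first error be at most $-3k^4$ and that the other errors have a nonpositive sum. So, whatever the past, iteration $i$ is deceptive with probability at least $(3k^4)^{-t-1}/12$. The interval $J_k$ contains $2^{k-2}-1$ disjoint pairs of consecutive iterations. With probability tending to one, both members of some pair are deceptive. At least one of their two triples is then in memory, where it stays untouched until iteration $n=2^k$.

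On this event, with conditional probability at least $1/6$, we have $Z_n=-1$ and the $k^4$ new observations average at most $1$. They are pooled with at least $k^4$ observations that average at most $-2$. Then $Y_n\le\bar Y_n^*<0$, which forces $W_n\ne0$. Therefore $\liminf_kP\{Q(W_{2^k})=1\}\ge1/6$. ∎
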